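# BEYOND THE POINTWISE CEILING IN FROZEN DIFFUSION CLASSIFIERS: GUIDANCE FEEDBACK AND MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion classifiers pool denoising losses over timesteps, and a label-aware pointwise ceiling bounds the accuracy of every weighting. We ask what accuracy is attainable by *any* use of the frozen model. We separate the base error $\beta$ of its unconditional denoiser from the guidance error $\eta$ of its conditional-minus-unconditional difference, both measured in nats. Noise levels are continuous, the label prior is known, and the data have finite variance. Excess risk is measured against the Bayes rule at the lowest noise level. For $0<\eta\le1/2$ and $\beta\ge1$, we determine the minimax excess risk over all such laws and all dimensions, up to universal constants. It is $\min\{1,(\eta\beta)^{1/4}\}$ for three or more classes and $(\eta\min\{\beta,\log(1/\eta)\})^{1/4}$ for two. Loss weighting cannot attain these rates: when the noise level is bounded above, its pointwise ceiling can be nearly zero even with exact guidance. A feedback filter attains the first rate. For two classes, a label-free, input-dependent weighting of guidance norms tolerates any base error. With three classes no rule has this immunity, but additional denoisers for a binary label hierarchy restore it.

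## 1 INTRODUCTION

A conditional diffusion model becomes a classifier when labels are ranked by how well they help to denoise the input (Li et al., 2023; Clark & Jaini, 2023). With exact denoisers, the evidence lower bound (ELBO) weighting of these losses recovers the likelihood (Kong et al., 2023; Li & Yan, 2024). Trained denoisers are inexact, and other timestep weights are often used to compensate.

Anonymous (2026) asks how far this compensation can go. That work bounds all weightings by a *pointwise ceiling*, which selects weights for each input using its true label. It also proves that weighting generically fails to correct a wrong covariance in a Gaussian model. Its experiments do not validate that model, and it leaves open whether input-dependent rules can improve decisions on new inputs.

Behind these results lies a broader question: which errors in a frozen model prevent accurate classification, and which can be removed at test time? We answer it in the minimax sense, for two error measures and without a distributional model.

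The answer uses an output that the loss table omits: the unconditional denoiser of classifier-free guidance (Ho & Salimans, 2022). In an exact model, it is the posterior average of the conditional denoisers. An error shared by all outputs preserves this relation, although it can reverse every loss comparison.

**Contributions.** All results use the continuous-noise setting of Section 3.

1. **Minimax risk.** Theorem 1 gives the best worst-case excess risk of any rule, for guidance error $\eta\le1/2$ and base error $\beta\ge1$. In this range, the excess can vanish for two classes exactly when $\eta\to0$. For three or more classes, it can vanish exactly when $\eta\beta\to0$.
2. **Rules that exceed the ceiling.** One feedback term improves the standard posterior bound $\beta+2\sqrt{\eta\beta}+\eta$ to $2\sqrt{\eta\beta}+\eta$ (Theorem 3). The resulting rule approaches Bayes accuracy on examples whose pointwise ceiling is nearly zero (Proposition 2).
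3. **Input-dependent weighting.** For two classes, an explicit weighting of guidance norms has a guarantee independent of $\beta$ (Theorem 4). It extends to more classes when denoisers for a binary hierarchy are available (Corollary 5).

## 2 RELATED WORK

**Diffusion classifiers.** Weights have been chosen heuristically or fitted with labels (Clark & Jaini, 2023; Jeong et al., 2025). The standard likelihood argument controls posterior error by the total denoising error (Verdú, 2010; Song et al., 2021); it is the zero-gain case of Theorem 3. Anonymous (2026) treats misspecification within the weighting family and for Gaussian laws. We remove both restrictions. Shanbhag et al. (2024) use label hierarchies to save computation, whereas here they change the attainable risk.

**Guidance and posteriors.** The mixture relation between scores is known. DUSA (M. Li et al., 2024) uses it to adapt a discriminative classifier and is the closest precedent for our rules. Metzer et al. (2026) compute a score from conditional and unconditional denoisers whose maximiser is the noisy-input Bayes label when the denoisers are exact. Koulischer et al. (2025) track posteriors along sampling paths, and Franzese et al. (2024) estimate mutual information from guidance norms. Sahu et al. (2026) bound guidance error by classification error under smoothness assumptions; we study the opposite direction. We know of no earlier risk bound that separates the two errors, and no matching lower bound.

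**Filtering and lower-bound techniques.** Our filter adds an observer correction (Luenberger, 1971) to Wonham's (1964) filter. Relative entropy is an established tool for filter stability (Clark et al., 1999). The lower bounds borrow scale separation from superposition coding (Cover, 1972), mixtures over a hidden location from detection theory (Ingster & Suslina, 2003), and perpendicular moves from balancing games (Spencer, 1977).

## 3 PROBLEM SETUP: BASE ERROR AND GUIDANCE ERROR

**Model and assumptions.** Let $X\in\mathbb R^d$ satisfy $\mathbb E|X|^2<\infty$. Its label $c\in\{1,\dots,C\}$ has a known prior $\rho$ with positive entries. For an independent Brownian motion $B$, put
$$Y_\gamma=\gamma X+B_\gamma,\qquad 0\le\gamma\le\Gamma<\infty .$$
Thus $Y_\gamma/\gamma$ is the input with added noise of variance $1/\gamma$. A classifier holding $X$ can simulate this path. The exact denoisers and posterior are
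$$m_i=\mathbb E[X\mid Y_\gamma,c=i],\qquad m_0=\mathbb E[X\mid Y_\gamma],\qquad \pi_i=\mathbb P(c=i\mid Y_\gamma).$$
They satisfy $m_0=\sum_i\pi_im_i$; sums over $i$ always run over labels. The *excess risk* of a rule is its error probability minus $R^\star_\Gamma:=1-\mathbb E\max_i\pi_i(\Gamma)$. This benchmark decreases to the clean Bayes risk as $\Gamma\to\infty$.

**How is the model wrong?** A *frozen scorer* consists of Borel maps $a_0,a_1,\dots,a_C$ from $(\gamma,Y_\gamma)$ to $\mathbb R^d$, each almost surely square-integrable along the path. They need not be the denoisers of any distribution. Write
$$e=a_0-m_0,\qquad \varepsilon_i=(a_i-a_0)-(m_i-m_0).$$
The *base error* and *guidance error* are
$$\beta=\tfrac12\,\mathbb E\int_0^\Gamma|e|^2d\gamma,\qquad \eta=\tfrac12\,\mathbb E\int_0^\Gamma\sum_i\pi_i|\varepsilon_i|^2d\gamma. \tag{1}$$
Guidance is assessed only on data from its own class. An error common to all outputs does not contribute to $\eta$.

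The two errors have different natural scales. The entire true guidance has energy
$$\tfrac12\,\mathbb E\int_0^\Gamma|m_c-m_0|^2d\gamma=I(c;Y_\Gamma)\le\log C. \tag{2}$$
The base error concerns the whole input distribution and has no such scale.

**What can any rule achieve?** A *readout* receives $\rho$, the complete functions $a_0,\dots,a_C$, and the clean input. It may randomise and use unlimited computation. Let $\mathfrak M_C(\eta,\beta)$ be the infimum, over readouts, of the worst-case excess risk. The worst case ranges over all dimensions, all laws with at most $C$ labels, and all scorers with errors at most $\eta$ and $\beta$. The readout knows these two budgets. Throughout, $\lesssim$ and $\asymp$ hide universal constants.

**Theorem 1 (Minimax risk of a frozen scorer).** *For every $\Gamma>0$, $0<\eta\le1/2$ and $1\le\beta<\infty$,*
$$\mathfrak M_2(\eta,\beta)\asymp\big(\eta\min\{\beta,\log(1/\eta)\}\big)^{1/4},$$
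$$\mathfrak M_C(\eta,\beta)\asymp\min\{1,(\eta\beta)^{1/4}\}\qquad\text{for every }C\ge3.$$

*Proof.* Theorems 3 and 4 give the upper bounds, using $\eta\le\sqrt{\eta\beta}$. Section 6 and Appendix D give the lower bounds. □

## 4 LIMITS OF LOSS WEIGHTING

The loss table is $L(x,i,\gamma)=\mathbb E[|x-a_i|^2\mid X=x]$. Following Anonymous (2026), a label is *pointwise reachable* if some nonnegative weighting makes it the strict minimiser. The population ceiling is the probability that the true label is reachable. Let $\Phi$ be the standard normal distribution function.

**Proposition 2 (Failure with exact guidance).** *Fix $\delta>0$ and $0<\gamma_0<\Gamma$. There are one-dimensional, two-class problems with $\eta=0$ and $R^\star_\Gamma=\Phi(-\delta\sqrt{\Gamma/(1+\Gamma)})$ as follows.*

*(a) In one problem, $\beta\le2(1+\delta^2+\log(1+1/\gamma_0))$, and the pointwise ceiling over weightings supported on $[\gamma_0,\Gamma]$ is $\Phi(-\delta)$.*

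*(b) In two further problems, $\beta\le\delta^2/2$, and every readout that ignores $a_0$ has risk at least $1/4$ on one of them.*

*Proof.* Take equally likely labels $c=\pm1$ and $X\mid c\sim\mathcal N(\theta+c\delta,1)$. Then $m_i=(\theta+i\delta+Y_\gamma)/(1+\gamma)$. We add the same error $e$ to all three exact denoisers, so $\eta=0$.

(a) Let $\theta=0$ and $e=2Y_\gamma\mathbf 1\{\gamma\ge\gamma_0\}/(\gamma(1+\gamma))$. Then
$$\beta=2\int_{\gamma_0}^\Gamma\frac{1+\delta^2+1/\gamma}{(1+\gamma)^2}\,d\gamma,$$
which gives the stated bound. For $\gamma\ge\gamma_0$, the loss is $(x+i\delta)^2/(1+\gamma)^2$ plus a term independent of $i$. Only the label $-\operatorname{sign}x$ is reachable.

(b) Let $\theta=\pm\delta$ and $e=-\theta/(1+\gamma)$. The conditional outputs do not depend on $\theta$. The law $\mathcal N(0,1)$ is class $-1$ in one problem and class $+1$ in the other, so the two risks sum to at least $1/2$. □

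For $\delta=3$ and $\gamma_0=0.01$, fewer than 30 nats of shared error reduce the ceiling to $0.14\%$. The rules below approach $R^\star_\Gamma$ on all these examples.

## 5 READOUTS FROM GUIDANCE

### 5.1 Can feedback remove a shared error?

For a probability vector $q$, write $a_q=\sum_iq_ia_i$. If guidance is exact and $q$ is the true posterior, then $a_q=a_0$, whatever the base error. The residual $a_0-a_q$ is therefore an error signal that needs no labels. For a gain $K\ge0$, define
$$d\ell_i=\langle a_i,dY\rangle-\tfrac12|a_i|^2d\gamma+K\langle a_i,a_0-a_q\rangle\,d\gamma,\qquad q=\operatorname{softmax}(\ell), \tag{3}$$
with $\ell_i(0)=\log\rho_i$. Predict the largest coordinate of $q(\Gamma)$. At $K=0$, this is the ELBO classifier evaluated along one noise path. Feedback requires one more denoiser output per timestep.

**Theorem 3 (Guidance feedback).** *In the setting of Section 3, for any $d$, $C$ and $K\ge0$,*
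$$\mathbb E\,\mathrm{KL}\big(\pi(\Gamma)\,\|\,q(\Gamma)\big)\le\frac{\big(\sqrt\beta+(K+1)\sqrt\eta\big)^2}{2K+1}. \tag{4}$$
*For $\eta>0$ and $K=\sqrt{\beta/\eta}$, the right side is $\eta+2\sqrt{\eta\beta}$, and the excess risk is at most $(2\eta+4\sqrt{\eta\beta})^{1/2}$.*

*Proof outline.* The base error acts on the relative entropy through a term linear in the residual. Feedback adds a negative quadratic term in the same residual. Appendix A completes the square. □

The optimised gain removes exactly the term $\beta$ from the zero-gain bound. When $\eta=0$, the bound is $\beta/(2K+1)$ and tends to zero with increasing gain.

If the scorer consists of the exact denoisers of another joint law with prior $\rho$, the residual vanishes identically. The bound $\eta+2\sqrt{\eta\beta}$ then applies to that law's own posterior. Feedback changes the decision only when the outputs are mutually inconsistent.

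### 5.2 Can input-dependent weights tolerate any base error?

Let $C=2$ and define
$$\Delta=a_1-a_2,\qquad \tau_\gamma=\int_0^\gamma|\Delta|^2d\gamma',\qquad w_\gamma=e^{-K(\tau_\Gamma-\tau_\gamma)}.$$
These weights favour the last timesteps at which the two conditional outputs differ on this input. Estimate $\pi_1(\Gamma)$ by
$$\hat p=\tfrac12+w_0\big(\rho_1-\tfrac12\big)+\frac K2\int_0^\Gamma w_\gamma\big(|a_2-a_0|^2-|a_1-a_0|^2\big)d\gamma, \tag{5}$$
and predict label 1 when $\hat p>1/2$. For equal priors, this is a timestep-weighted diffusion classifier whose regression target is $a_0$ in place of $x$.

**Theorem 4 (Two-class immunity).** *In the setting of Section 3, with $C=2$, $K>0$ and any base error,*
$$\mathbb E\big(\hat p-\pi_1(\Gamma)\big)^2\le3\Big[(K+9)\eta+\frac{\log(1+4K)}{8K}\Big]. \tag{6}$$
*For $0<\eta\le1/2$ and $K=\sqrt{\log(1/\eta)/\eta}$, the excess risk is $\lesssim(\eta\log(1/\eta))^{1/4}$.*

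*Proof outline.* Equation 5 averages the position of $a_0$ between $a_2$ and $a_1$ over a window of length $1/K$ in the clock $\tau$. A short window amplifies guidance error. A long window lets the posterior move. See Appendix B. □

Now suppose the labels are the leaves of a binary tree of depth $h$. Identify each node $v$ with its set of labels, and write $v^-$ for its parent. Suppose the scorer supplies an output $a_v$ for every node, approximating $m_v=\mathbb E[X\mid Y_\gamma,c\in v]$. Put
$$\eta_{\rm tree}=\tfrac12\sum_{v\ne{\rm root}}\mathbb E\Big[\mathbf 1\{c\in v\}\int_0^\Gamma|(a_v-a_{v^-})-(m_v-m_{v^-})|^2d\gamma\Big].$$

**Corollary 5 (Binary hierarchies).** *If these outputs are available and $\eta_{\rm tree}\le\eta$ for some $\eta\in(0,1/2]$, some rule has excess risk $\lesssim h(\eta\log(1/\eta))^{1/4}$, whatever the base error.*

*Proof.* At each internal node, use (5) to estimate the branching probability $p_v$, and clip the estimate $\hat p_v$ to $[0,1]$. Multiplying along branches gives a distribution $q$ on labels; predict its mode. Coupling the two root-to-leaf walks gives
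$$\|\pi-q\|_1\le2\sum_{v\text{ internal}}\pi(v)|p_v-\hat p_v|,\qquad \sum_{v\text{ internal}}\pi(v)\le h.$$
Moreover, $\mathbb E[\pi(v)(p_v-\hat p_v)^2]=\rho(v)\,\mathbb E[(p_v-\hat p_v)^2\mid c\in v]$. Apply Cauchy–Schwarz, and then Theorem 4 to each conditional law:
$$(\mathbb E\|\pi-q\|_1)^2\le12h\Big[(K+9)\eta+\frac{h\log(1+4K)}{8K}\Big].$$
The excess risk is at most $\mathbb E\|\pi-q\|_1$. Choose $K$ as in Theorem 4. □

## 6 OBSTRUCTIONS FOR EVERY READOUT

### 6.1 Sequential experiments as diffusion problems

Coordinates with widely separated scales emerge from the noise one at a time. This lets us build hard diffusion problems from sequential experiments.

Draw a hidden parameter $\theta$ from a prior, and then draw $(U,c)\sim P_\theta$, with $U\in\mathbb R^d$ and $\mathbb E|U|^2<\infty$. Assume that all $P_\theta$ have the same prior on at most $C$ labels. For independent Brownian motions $B^j$, put $Z_j(s)=sU_j+B^j_s$. The *one-step guidance* is
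$$G_j(s)=\mathbb E[U_j\mid\theta,U_{<j},Z_j(s),c]-\mathbb E[U_j\mid\theta,U_{<j},Z_j(s)].$$

**Lemma 6 (Embedding).** *Let $\eta>0$. Suppose there are Borel functions $\alpha_j(s,U_{<j},Z_j(s),c)$ and a law $Q$ with finite second moment, none depending on $\theta$, such that for every $\theta$,*
$$\sum_j\int_0^\infty\mathbb E_\theta(\alpha_j-G_j)^2ds\le\eta,\qquad \mathrm{KL}(P_\theta^U\,\|\,Q)\le\beta. \tag{7}$$
*Then $\mathfrak M_C(\eta,\beta)\ge\inf_f\mathbb E[R_\theta(f)-R^\star_\theta]$. Here $f$ observes only $U$, its risk under $P_\theta$ is $R_\theta(f)$, and $R^\star_\theta$ is the Bayes risk under $P_\theta$.*

*Proof outline.* Rescale the coordinates, take $a_0$ from $Q$, and take guidance from $\alpha$. Identity 2 shows that no guidance energy is left between scales. See Appendix C. □

### 6.2 Why do three classes differ from two?

The mixture relation reveals the posterior only along directions in which the conditional outputs currently differ. A two-class posterior has one direction, so it is observed whenever it moves. An adversary can still imitate a rare final fluctuation, which produces the logarithm in Theorem 1.

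A three-class posterior lies in a plane. Each new piece of evidence can arrive perpendicular to the difference between two candidate posteriors. The candidates then satisfy the same mixture relation while drifting apart. After $n$ steps of size $\delta$, the guidance error is $O(n\delta^4)$ and the base error is $O(n)$. The candidates differ by order $\delta\sqrt n$, which matches $(\eta\beta)^{1/4}$. Appendix D gives both constructions.

## 7 CONCLUSION AND LIMITATIONS

The pointwise ceiling limits loss weighting, but a frozen model can support much higher accuracy. With exact guidance, any finite shared error can be removed at test time. With inexact guidance, Theorem 1 gives the unavoidable cost and separates two classes from three.

The results are theoretical; we have not measured $\eta$ or $\beta$ on trained networks. The unconditional output must approximate the mixture of the candidate classes, and a text-to-image null prompt need not do so. Any resulting error in guidance counts towards $\eta$. The gains depend on the error budgets.

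The upper-bound proofs use only that the outputs are adapted to $Y$. They therefore cover outputs held constant on a finite grid, provided the holding error is included in (1). We do not bound the required grid size. The lower bounds use growing dimension and widely separated scales, and their constants are small. Faster rates may hold for restricted data families.

## A PROOF OF THE FEEDBACK BOUND

**Standard facts.** We use the following filtering results (Liptser & Shiryaev, 2001, Chapters 7–9). The endpoint $Y_\gamma$ is sufficient for the path up to $\gamma$. The innovation $W=Y-\int m_0\,d\gamma$ is a Brownian motion in the filtration of $Y$. Given $c=i$, the path has log density $\int\langle m_i,dY\rangle-\frac12\int|m_i|^2d\gamma$ relative to Wiener measure. The unconditional path has the same formula with $m_0$. Hence
$$d\log\pi_i=\langle m_i-m_0,dY\rangle-\tfrac12(|m_i|^2-|m_0|^2)d\gamma,\qquad d\pi_i=\pi_i\langle m_i-m_0,dW\rangle. \tag{8}$$
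Taking expectations at $i=c$ gives (2). If $a_0$ is the exact denoiser of a law $Q$ with finite second moment, the mismatched-estimation identity (Verdú, 2010) gives
$$\beta\le\mathrm{KL}(P^X\,\|\,Q). \tag{9}$$

**The filter is well defined.** Subtract the zero-gain solution from (3). The remainder solves a pathwise ordinary differential equation. Its right side is bounded and Lipschitz, with constants $\lesssim K\max_{0\le i\le C}|a_i|^2$. These are almost surely integrable, so Picard iteration gives a unique adapted solution.

**Entropy drift.** Itô's formula for the log-sum-exp function gives
$$d\log q_i=\langle a_i-a_q,dY\rangle-\tfrac12(|a_i|^2-|a_q|^2)d\gamma+K\langle a_i-a_q,a_0-a_q\rangle d\gamma .$$
If $dF=\langle b,dY\rangle+b'd\gamma$, then (8) and the product rule show that $\pi_iF$ has drift $\pi_i(\langle b,m_i\rangle+b')$. Thus $V=\sum_i\pi_i\log(\pi_i/q_i)$ has drift
$$\begin{aligned}D&=\sum_i\pi_i\Big[\tfrac12|m_i-m_0|^2-\tfrac12|m_i-a_q|^2+\tfrac12|m_i-a_i|^2-K\langle a_i-a_q,a_0-a_q\rangle\Big]\\&=\tfrac12\sum_i\pi_i|a_i-m_i|^2-\tfrac12|a_q-m_0|^2-K\langle a_\pi-a_q,a_0-a_q\rangle .\end{aligned}$$
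The second line uses $m_0=\sum_i\pi_im_i$.

Put $r=a_q-a_0$ and $\bar\varepsilon=\sum_i\pi_i\varepsilon_i=a_\pi-a_0$. Since $a_i-m_i=e+\varepsilon_i$,
$$D=\tfrac12\sum_i\pi_i|\varepsilon_i|^2+\langle e,\bar\varepsilon\rangle+\langle K\bar\varepsilon-e,r\rangle-(K+\tfrac12)|r|^2 .$$
The last two terms sum to at most $|K\bar\varepsilon-e|^2/(4K+2)$. Rearranging gives
$$D\le\tfrac12\Big(\sum_i\pi_i|\varepsilon_i|^2-|\bar\varepsilon|^2\Big)+\frac{|e+(K+1)\bar\varepsilon|^2}{4K+2}. \tag{10}$$

**Integration.** Both $V$ and the right side of (10) are nonnegative, and $V_0=0$. Let $\bar\eta=\frac12\mathbb E\int|\bar\varepsilon|^2d\gamma\le\eta$. Localisation, Fatou's lemma and the triangle inequality in $L^2$ give
$$\mathbb EV_\Gamma\le\eta-\bar\eta+\frac{(\sqrt\beta+(K+1)\sqrt{\bar\eta})^2}{2K+1}.$$
Because $(K+1)^2\ge2K+1$, this expression is nondecreasing in $\bar\eta$. Setting $\bar\eta=\eta$ proves (4).

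Given the path, the mode of $q$ has regret at most $\|\pi-q\|_1$. Pinsker's inequality therefore bounds the excess risk by $\sqrt{2\mathbb EV_\Gamma}$. □

## B PROOF OF TWO-CLASS IMMUNITY

Write $p=\pi_1$. Equation 5 is the value at $\Gamma$ of the solution to
$$\hat p'=K\langle\Delta,a_0-a_2-\hat p\Delta\rangle,\qquad\hat p(0)=\rho_1 .$$
We have $a_0-a_2=p\Delta-\bar\varepsilon$ and $m_1-m_2=\Delta-(\varepsilon_1-\varepsilon_2)$. By (8), $dp=dN-dM$, where $N_0=M_0=0$ and
$$dN=p(1-p)\langle\Delta,dW\rangle,\qquad dM=p(1-p)\langle\varepsilon_1-\varepsilon_2,dW\rangle .$$
Use $p(1-p)\le1/4$, $\mathbb E\langle p\rangle_\Gamma\le1/4$, and $p(1-p)|\varepsilon_1-\varepsilon_2|^2\le\sum_i\pi_i|\varepsilon_i|^2$. These give
$$\mathbb E\langle M\rangle_\Gamma\le\eta/2,\qquad\mathbb E\langle N\rangle_\Gamma\le\tfrac12+\eta,\qquad d\langle N\rangle\le d\tau/16. \tag{11}$$

The error $u=p-\hat p$ satisfies
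$$du=-Ku\,d\tau+K\langle\Delta,\bar\varepsilon\rangle d\gamma-dM+dN .$$
Split $u=u_1+u_2+u_3$ according to the three forcing terms, with each part starting at zero.

**First term.** We have $u_1(\Gamma)=K\int w_\gamma\langle\Delta,\bar\varepsilon\rangle d\gamma$ and $\int w_\gamma^2d\tau\le1/(2K)$. Cauchy–Schwarz gives $\mathbb Eu_1(\Gamma)^2\le K\eta$.

**Second term.** Solving pathwise gives $u_2(\Gamma)=-M_\Gamma+K\int w_\gamma M_\gamma\,d\tau$. Hence $|u_2(\Gamma)|\le2\sup|M|$. Doob's inequality and (11) give $\mathbb Eu_2(\Gamma)^2\le8\eta$.

**Third term.** Put $y=8Ku_3^2$. By Itô's formula and (11), the finite-variation part of $d(e^y)$ is
$$e^y\big[-16K^2u_3^2\,d\tau+(8K+128K^2u_3^2)\,d\langle N\rangle\big]\le8Ke^y(1-2y)\,d\langle N\rangle\le8K\,d\langle N\rangle .$$
Localisation and Fatou's lemma give $\mathbb Ee^{y(\Gamma)}\le1+4K+8K\eta$. By Jensen's inequality,
$$\mathbb Eu_3(\Gamma)^2\le\frac{\log(1+4K)}{8K}+\eta .$$

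Now $u^2\le3(u_1^2+u_2^2+u_3^2)$ proves (6). The stated gain satisfies $K\le1/\eta$, so the bound is $\lesssim\sqrt{\eta\log(1/\eta)}$. The excess risk is at most $2\mathbb E|u(\Gamma)|$. □

## C PROOF OF THE EMBEDDING LEMMA

For $A>1$, put $A_j=A^{d+1-j}$ and $X_j=A_jU_j$. Realise the noise path as $Y^j_\gamma=Z_j(A_j^2\gamma)/A_j$. At $\gamma=s/A_j^2$, coordinate $l$ is observed through $Z_l(s_l)$, where $s_l=sA^{2(j-l)}$. As $A\to\infty$, this time tends to infinity for $l<j$ and to zero for $l>j$.

For a family $F=(F_j(s))$, let $\|F\|_\theta^2=\sum_j\int_0^\infty\mathbb E_\theta F_j(s)^2ds$, and let $\|F\|^2$ be its prior average.

**The true guidance converges.** Let $G^A_j(s)$ be coordinate $j$ of $(m_c-m_0)/A_j$ under $P_\theta$, evaluated at $\gamma=s/A_j^2$. Set it to zero for $s>A_j^2\Gamma$. Fix $j$ and $s$. We claim that $G_j^A(s)\to G_j(s)$ in $L^2$. The following argument applies to each of the two conditional expectations, with and without $c$.

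Given $\theta$ and the observations with $l\le j$, those with $l>j$ carry mutual information at most $\frac12\sum_{l>j}s_l\mathbb EU_l^2$ about $U$. This tends to zero. By Pinsker's inequality, dropping these observations changes the conditional expectation of any bounded truncation of $U_j$ by $o(1)$ in $L^2$. Conditional expectation contracts $L^2$, so the same holds for $U_j$.

For $l<j$, the value $Z_l(s_l)$ is sufficient for its path up to $s_l$. The infinite path reveals $U_l$ and independent noise. Martingale convergence proves the claim.

Next, (2) and the chain rule give
$$\|G^A\|^2=2I(c;Y_\Gamma\mid\theta)\le2\sum_jI(c;U_j\mid\theta,U_{<j})=\|G\|^2<\infty .$$
The last equality is (2) applied to each conditional one-dimensional problem, with its horizon tending to infinity. Apply Fatou's lemma in $(j,s)$ to
$$2\mathbb E(G^A_j)^2+2\mathbb EG_j^2-\mathbb E(G^A_j-G_j)^2\ge0.$$
It yields $\|G^A-G\|\to0$.

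**The scorer.** Fix $\zeta>0$. Choose continuous functions $\alpha'_j$, compactly supported in $(0,\infty)\times\mathbb R^j$ for each label, with $\|\alpha'-\alpha\|\le\zeta$. They exist because $\|\alpha\|<\infty$ and the underlying measure is locally finite.

Define $\alpha^A$ by replacing each argument $U_l$ of $\alpha'$ with $Z_l(s_l)/s_l$. Bounded convergence gives $\|\alpha^A-\alpha'\|\to0$. For large $A$, the function $\alpha^A_j$ vanishes for $s>A_j^2\Gamma$.

Let $a_0$ be the exact denoiser of the rescaled law $Q$. Let coordinate $j$ of $a_i-a_0$ be $A_j\alpha^A_j$, evaluated at $s=A_j^2\gamma$ and label $i$. This is a frozen scorer that does not depend on $\theta$. By (9), its base error is at most $\beta$ for every $\theta$. Its guidance error is $\frac12\|\alpha^A-G^A\|_\theta^2$, and
$$\|\alpha^A-G^A\|_\theta\le\sqrt\eta+\|\alpha^A-\alpha\|_\theta+\|G^A-G\|_\theta .$$
Letting $A\to\infty$ and then $\zeta\to0$, the prior probability that this error exceeds $\eta$ tends to zero.

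**The risk.** With this scorer fixed, any readout is a possibly randomised rule based on $U$ alone. Martingale convergence shows that the prior average of $R^\star_\Gamma$ tends to $\mathbb ER^\star_\theta$. Excess risks lie in $[-1,1]$, so discarding the exceptional values of $\theta$ changes their average by $o(1)$. The worst admissible excess is at least the remaining average. □

## D PROOFS OF THE LOWER BOUNDS

### D.1 A Gaussian step

Suppose that, given $\theta$, the past and $c$, we have $U_j\sim\mathcal N(\mu+\delta b_c,1)$. Here $\mu$ may depend on $\theta$, and the numbers $|b_i|\le1$ depend only on the past. Gaussian conditioning gives
$$G_j(s)=\frac{\delta\big(b_c-\mathbb E[b_c\mid\theta,U_{<j},Z_j(s)]\big)}{1+s}. \tag{12}$$
Let $\bar b=\mathbb E[b_c\mid\theta,U_{<j}]$. The step carries at most $\delta^2/2$ nats about $c$. By Pinsker's inequality, the conditional expectation in (12) has mean squared distance at most $\delta^2$ from $\bar b$.

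Take $\alpha_j=\delta(b_c-\psi)/(1+s)$, where $\psi$ is a function of the past. Orthogonality then gives
$$\int_0^\infty\mathbb E_\theta(\alpha_j-G_j)^2ds\le\delta^2\,\mathbb E_\theta(\psi-\bar b)^2+\delta^4. \tag{13}$$
A coordinate that is conditionally independent of $c$, given $\theta$ and the past, has $G_j=0$.

**A baseline bound.** Let $c$ and $\theta$ be independent uniform signs. Take $U\sim\mathcal N(\theta+c\delta,1)$, with $\delta=\eta^{1/4}$, $\psi=0$ and $Q=\mathcal N(0,1)$. Then (7) holds, since the relative entropy is at most $(1+\delta^2)/2\le1$.

On $|U|\le1/2$, the log odds $2\delta(U-\theta)$ have sign $-\theta$ and modulus at least $\delta$. Under either $\theta$, the density of $U$ there is bounded below by a universal constant. Lemma 6 gives
$$\mathfrak M_C(\eta,\beta)\gtrsim\eta^{1/4}\qquad(C\ge2,\ \beta\ge1). \tag{14}$$

### D.2 Two classes

Put $\lambda^2=\min\{\beta,\frac14\log(1/\eta)\}$. It suffices to prove $\mathfrak M_2\gtrsim(\eta\lambda^2)^{1/4}$. Equation 14 covers $\lambda<4$. Otherwise, set
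$$\delta=(\eta/\lambda^2)^{1/4},\qquad\omega=e^{-\lambda^2/2-\lambda},\qquad n=\lfloor1/(4\omega)\rfloor,\qquad J=[\lambda-1,\lambda+1].$$
Then $\delta\le e^{-\lambda^2}\le\omega$ and $n\ge1/(8\omega)$. Give the labels $\pm1$ prior log odds $-\lambda\delta$. Let $f_c$ be the density of $\mathcal N(c\delta,1)$, and put
$$g(u)=\omega\,\mathbf 1_J(u)\,e^{\lambda u-\lambda^2/2}\le1 .$$

**The laws.** There are $n$ rounds. Each records a real number followed by two binary flags. The process starts active and records zeros once inactive. Under $P_0$, an active round proceeds as follows.

1. Draw $u\sim f_c$.
2. With probability $g(u)$, raise the *stop* flag and become inactive.
3. Otherwise, raise the *keep* flag with probability $\min(f_+,f_-)(u)/f_c(u)$. Remain active only if it is raised.

For $1\le t\le n$, the law $P_t$ agrees with $P_0$ before round $t$. If still active in round $t$, it draws $u\sim\mathcal N(\lambda+c\delta,1)$ and stops. Give $\theta=0$ prior mass $1/2$, and each $\theta=t$ mass $1/(2n)$.

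A survived round has subdensity $(1-g)\min(f_+,f_-)$ under both labels, so it leaves the log odds unchanged. We have $\int\min(f_+,f_-)\ge1-\delta$. This minimum lies below the standard normal density, so $\int g\min(f_+,f_-)\le\omega$. A round is therefore survived with probability at least $1-2\omega$. Under both $P_0$ and $P_t$, round $t$ is reached active with probability at least $1/2$.

**The error budgets.** Let $\alpha$ be the one-step guidance of $P_0$, taken to be zero on stop flags and after deactivation. Under $P_t$, it is wrong only for the real coordinate of round $t$. There, the conditional expectation in (12) is
$$\tanh\Big(-\frac{\lambda\delta}2+\frac{\delta(Z-s\mu)}{1+s}\Big),$$
with $\mu=\lambda$ in place of $\mu=0$. The two values differ by at most $\lambda\delta$. Hence the first sum in (7) is at most $\delta^4\lambda^2=\eta$.

Let $Q$ be the prior mixture of the laws of $U$. Each relative entropy is at most $\log(2n)\le\lambda^2\le\beta$.

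**The risk.** Consider a stop in round $t$ with $u\in J$. Under $P_0$, the log odds are $-\lambda\delta+2\delta u\ge\lambda\delta/2$. Under $P_t$, they are $-\lambda\delta+2\delta(u-\lambda)\le-\lambda\delta/2$. Any decision has conditional regret $\gtrsim\lambda\delta$ under one of the two laws.

Given the survived past, this outcome has density $\gtrsim\omega$ on $J$ under $P_0$, because $\delta(\lambda+1)\le1$. Under $P_t$, it has density $\gtrsim1$. After multiplication by the prior masses, both densities are $\gtrsim\omega$. Summing over the $n$ disjoint stopping events gives average excess risk
$$\gtrsim n\omega\lambda\delta\gtrsim(\eta\lambda^2)^{1/4}.$$
Lemma 6 completes the proof. □

### D.3 Three classes

Take three equally likely labels and unit vectors $\phi_1,\phi_2,\phi_3\in\mathbb R^2$ at mutual angles of $120^\circ$. Put $\kappa=2^{-16}$. We choose $n$ and $\delta$ below, subject to $\varrho:=\delta\sqrt n\le1/16$.

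The hidden parameter is $\theta=(\mu,\chi)$. The sign $\chi$ is uniform. Independently, $\mu\sim\mathcal N(0,(\kappa^{-1}-1)I_n)$, conditioned on $|\mu|^2\le128n/\kappa$.

**The laws.** Round $j$ uses a unit vector $v_j$, determined by past observations as specified below. Put $b_{j,i}=\langle v_j,\phi_i\rangle$. The round first records
$$u_j\sim\mathcal N(\mu_j+\delta b_{j,c},1).$$
Define the hidden quantities
$$r_j=(1-\kappa)u_j-\mu_j,\qquad H_j=\sum_{l\le j}r_lv_l .$$
The round then records the point $k_j\in\mathbb Z^2$ nearest to $\chi H_j$, with a fixed tie rule and $k_0=0$.

Since $u_j-\mu_j=\kappa u_j+r_j$, the posterior logits under $P_\theta$ after $j$ rounds are $\Lambda_j(i)+\delta\langle H_j,\phi_i\rangle$, where
$$\Lambda_j(i)=\sum_{l\le j}\big(\delta\kappa\,b_{l,i}u_l-\tfrac12\delta^2b_{l,i}^2\big)$$
is observable. Form two observable candidate posteriors,
$$p_j^\pm=\operatorname{softmax}_i\big(\Lambda_j(i)\pm\delta\langle k_j,\phi_i\rangle\big).$$
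For $j\ge0$, choose $v_{j+1}$ perpendicular to $\sum_i(p_j^+(i)-p_j^-(i))\phi_i$ by a fixed Borel rule. Then
$$\psi_{j+1}:=\sum_ip^+_j(i)\,b_{j+1,i}=\sum_ip^-_j(i)\,b_{j+1,i}.$$

**The error budgets.** Since $|H_j-\chi k_j|\le1$, the true logits differ from those of $p_j^\chi$ by at most $\delta$ each. The two distributions are thus within $2\delta$ in $\ell_1$, and $|\psi_j-\bar b|\le2\delta$ in every round.

Use (13) with $\psi=\psi_j$ for the coordinate $u_j$. Use $\alpha=0$ for the coordinates of $k_j$, which are determined by $\theta$ and earlier observations. The first sum in (7) is at most $5n\delta^4$.

Under $Q$, let the $u_j$ be independent standard normal variables. Independently, let the increments $k_j-k_{j-1}$ be independent, with mass proportional to $e^{-|k|^2}$ on $\mathbb Z^2$. Under $P_\theta$, we have $|k_j-k_{j-1}|\le|r_j|+2$ and $\mathbb E_\theta r_j^2\lesssim1+\mu_j^2$. Convexity over labels and the chain rule give $\mathrm{KL}(P^U_\theta\|Q)\lesssim n+|\mu|^2$. This is at most $C_0n$ for a universal constant $C_0$.

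If $\beta<C_0$, equation 14 proves the desired bound. Otherwise, take
$$n=\lfloor\beta/C_0\rfloor,\qquad\delta^4=\min\{\eta/(5n),\,16^{-4}n^{-2}\}.$$
Then (7) holds and $\varrho\asymp\min\{1,(\eta\beta)^{1/4}\}$. It remains to show that every rule has average excess risk $\gtrsim\varrho$.

**A hidden reflection.** Let $\mathbb E_0$ refer to the auxiliary law in which $\mu$ is unconditioned and, given $\theta$, the $u_j\sim\mathcal N(\mu_j,1)$ are independent. All other variables follow the same recursions. Given $\theta$ and $c=i$, the true law has density $e^{S_i^+}$ relative to this one, where
$$S_i^\pm=\Lambda_n(i)\pm\delta\langle H_n,\phi_i\rangle .$$
A rule $f$ therefore has average excess risk at least
$$\tfrac13\,\mathbb E_0\Big[\mathbf 1\{|\mu|^2\le128n/\kappa\}\big(\max_ie^{S_i^+}-e^{S_f^+}\big)\Big]. \tag{15}$$

Under the auxiliary law, $u_j$ and $r_j$ are jointly Gaussian, centred and uncorrelated, with variances $1/\kappa$ and $\nu=1-\kappa$. Hence all $u_j$, all $r_j$ and $\chi$ are independent. The reflection
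$$(u,r,\chi)\mapsto(u,-r,-\chi)$$
preserves this law. By induction on $j$, it fixes $v_j$, $k_j$ and $\Lambda_j$, and negates $H_j$. It therefore fixes every observation and exchanges $S^+$ with $S^-$.

**A separating event.** Each $r_j$ is independent of $(H_{j-1},v_j)$. Thus $\mathbb E_0|H_j|^2=j\nu$ and
$$\mathbb E_0|H_j|^4\le\mathbb E_0|H_{j-1}|^4+6(j-1)\nu^2+3\nu^2 .$$
Summing gives $\mathbb E_0|H_n|^4\le3n^2\nu^2$. By the Paley–Zygmund inequality, $|H_n|\ge\sqrt n/2$ with probability at least $1/12$.

The vector $z=\kappa\sum_ju_jv_j$ has $\mathbb E_0|z|^2=\kappa n$. Hence $|z|\le\sqrt n/32$ except with probability at most $1/64$. The constraint $|\mu|^2\le128n/\kappa$ and its reflected version each fail with probability at most $1/128$. Let $\mathcal G$ be the event that all four conditions hold. It is invariant under the reflection and has probability at least $1/20$.

On $\mathcal G$, we have $|\Lambda_n(i)|\le\delta|z|+\varrho^2/2\le\varrho/16$. Every planar vector $H$ satisfies $\max_i\langle H,\phi_i\rangle\ge|H|/2$. Consequently, for every decision $f$,
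$$\big(\max_iS_i^+-S_f^+\big)+\big(\max_iS_i^--S_f^-\big)\ge\delta|H_n|-\varrho/4\ge\varrho/4 .$$
Both maxima are at least $-1$. One of the two differences $\max_ie^{S_i^\pm}-e^{S_f^\pm}$ is therefore at least $e^{-1}(1-e^{-\varrho/8})$.

Restrict (15) to $\mathcal G$ and average it with its reflection. The average excess risk is at least $(1-e^{-\varrho/8})/(120e)\gtrsim\varrho$. Lemma 6 proves the bound for $C=3$, and $\mathfrak M_C\ge\mathfrak M_3$ for all larger $C$. □
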